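# From Points to Tuples: How Many Noise Parameters Does a Consistent Loss Correction Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Pointwise loss corrections for class-dependent label noise use all $c(c-1)$ free entries of the transition matrix, where $c$ is the number of classes. Class2Simi works with pairs of examples and keeps only two numbers. How many numbers does a loss on $k$ examples really need?

We study this question for data with anchor points. The numbers are continuous functions of an invertible transition matrix, and the loss must be exactly consistent, up to renaming the classes, on an open set of such matrices. We treat two senses of consistency: a smooth loss whose minimizer is the clean posterior, and an arbitrary calibrated loss whose risk differences depend on the noise only through those numbers.

In both senses, points need exactly $c(c-1)$ parameters, **pairs need exactly half as many**, and tuples of size $k\ge c$ need exactly one. For $4\le k<c$ the answer is $\binom{c-1}{2}-k^2/2+O(k)$. Similarity labels need exactly $(c-1)(c+2)/2$ parameters, whereas the pairwise optimum is attained by antisymmetric *order labels*. The main lower bounds follow from a rigidity theorem for the Bayes risk of a loss on tuples.

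## 1 Introduction

Labels collected at scale are often wrong. A standard remedy with a guarantee is loss correction, which builds the transition matrix $T$ of the noise into the loss (Natarajan et al., 2013; Patrini et al., 2017). The usual corrections are *pointwise*. They use all of $T$, which has 9,900 free entries when there are 100 classes.

Wu et al. (2021) asked whether *pairwise* learning mitigates label noise. Their method, Class2Simi, records whether two examples carry the same label and corrects this bit with a $2\times2$ transition matrix. They observed that it tolerates large errors in the estimate of $T$. This leads to our question: how much less does a loss need to know about the noise when it looks at several examples at once?

Table 1 gives the answer, for data with anchor points and for exact consistency on an open set of invertible matrices. It covers two kinds of correction, defined in Section 2. The first contains smooth losses that recover the clean posterior, as *Forward* does. The second contains unbiased calibrated losses such as *Backward*, with any output space and no smoothness.

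| Loss | Parameters needed | $c=100$ |
|---|---|---|
| Points | $c(c-1)$ | 9,900 |
| Pairs with similarity labels | $(c-1)(c+2)/2$ | 5,049 |
| Pairs | $c(c-1)/2$ | 4,950 |
| $k$-tuples, $4\le k<c$ | $\binom{c-1}{2}-k^2/2+O(k)$ | 4,785 to 4,837 for $k=10$ |
| $k$-tuples, $k\ge c$ | $1$ | 1 |

*Table 1. The number of noise parameters that a consistent correction needs.*

The saving has a geometric explanation. Noise acts linearly on the simplex of class posteriors, and a pointwise loss has to undo this map completely. A pairwise loss may settle for restoring one nondegenerate bilinear form. This leaves a large group of maps undetermined, but all of them preserve volume. The only volume-preserving linear maps of the simplex into itself are permutations, so anchor points and a softmax output remove the ambiguity. Similarity labels restore a symmetric form. An antisymmetric form leaves a larger group and therefore needs fewer parameters.

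The harder task is to show that no loss of either kind does substantially better, since a general loss comes with neither an invariant form nor a group. Our contributions are these.

- We prove the lower bounds in Table 1, through a rigidity theorem for symmetric functions of $k$ posteriors.
- We construct losses that attain the exact entries. For $4\le k<c$ they come within $6k-8$ parameters of the lower bound.
- We show that for $c\ge4$ the two parameters of Class2Simi cannot make any pairwise loss consistent, in either sense, on an open set of matrices, even when the classes are balanced.
- We bound the clean classification error of the optimal pairwise loss, for finite hypothesis classes and anchor points of positive probability.

Section 2 sets up the problem, Section 3 presents the results, and Section 4 lists what remains open. The appendices contain the proofs.

## 2 Problem Setup and Related Work

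Let $c\ge2$, $[c]=\{1,\dots,c\}$, and let $\Delta\subset\mathbb R^c$ be the probability simplex, with vertices $e_i$ and relative interior $\Delta^\circ$. Vectors are rows, except for the all-ones column $\mathbf 1$. We write $J=\mathbf 1\mathbf 1^\top$.

An instance $X$ from an infinite space has clean posterior $p(X)\in\Delta$. Its noisy label $\bar Y$ has posterior $p(X)T$. Let $\mathbb T$ be the set of invertible row-stochastic matrices with positive entries. It is open in the affine space $\mathbb A=\{T:T\mathbf 1=\mathbf 1\}$, which has dimension $c(c-1)$. A distribution is *anchored* if every $e_i$ lies in the support of $p(X)$, and *finite* if $X$ takes finitely many values.

A *$k$-wise loss* with output space $Z$ is a function $\ell:Z^k\times[c]^k\to\mathbb R$. The noisy risk of a predictor $f$ is

$$R_T(f)=\mathbb E\,\ell\big(f(X_1),\dots,f(X_k);\bar Y_1,\dots,\bar Y_k\big),$$

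where the $k$ examples are independent.

**Definition 1.** A *$k$-wise correction with $d$ parameters* consists of a nonempty open set $\mathcal U\subseteq\mathbb T$, a continuous map $\theta:\mathcal U\to\mathbb R^d$, and a $k$-wise loss $\ell_\vartheta$ for each value $\vartheta$ of $\theta$. Under noise $T$, the risk $R_T$ is computed with $\ell_{\theta(T)}$.

**Definition 2.** The following conditions are required for all $T\in\mathcal U$ and all finite anchored distributions.

- A correction is *posterior-consistent* if $Z=\Delta$, each loss is $C^\infty$ on $\Delta^k$, and every minimizer of $R_T$ equals $p\Pi$ for some permutation matrix $\Pi$.
- A correction is *risk-consistent* if, for some set $Z$ with a decoding map $Z\to[c]$, two conditions hold. First, all differences $R_T(f)-R_T(f')$ depend on $T$ only through $\theta(T)$. Second, every $f$ whose risk is close enough to the infimum decodes to a clean Bayes classifier, up to a permutation of the classes.

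The second notion includes every unbiased estimator of a classification-calibrated clean risk. We allow permutations because similarity labels cannot name the classes. Allowing a small $\mathcal U$ and testing only finite distributions make the lower bounds stronger. Our constructions work for all anchored distributions, and for all or almost all $T$.

**Earlier work.** Symmetric losses need no transition matrix, but their guarantees restrict the noise or the clean distribution (Ghosh et al., 2017). The determinant loss of Xu et al. (2019) ranks classifiers in the same way under every invertible $T$, but its optimum need not be the Bayes classifier. Kong (2020) estimated such determinants without bias from tuples. Kong (2026) proved that a nonzero polynomial dependence measure on $c\times c$ tables that obeys data processing has degree at least $2c$; see also Aznag et al. (2026) for $c=2$. Those results concern scores that are given no information about the noise.

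Our constructions build on two existing ideas. Li et al. (2021) identify the clean posterior through the volume of a learned $T$. Nguyen et al. (2023) model noisy similarity by a bilinear form whose matrix is the Gram matrix of $T$, and combine this with volume maximization. Both methods learn a matrix with order $c^2$ entries, and neither asks how many are necessary.

Casalaina-Martin et al. (2017) trade the number of observations in a loss against the dimension of its report, using repeated labels from one distribution. Here each instance has a single label. Holtrup and Zuiddam (2026) bound the symmetry groups of concise tensors when each factor is transformed separately. Our rigidity theorem concerns smooth functions, with one matrix acting on all arguments. We know of no earlier bound relating tuple size to the number of noise parameters.

## 3 Tuples meet noisy supervision

### 3.1 Tuple size and the transition matrix

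Fix either notion of consistency. Let $d_k$ be the least number of parameters of a consistent $k$-wise correction. Every statement below holds for both notions.

**Theorem 1.** For every $c\ge2$,

$$d_1=c(c-1),\qquad d_2=\frac{c(c-1)}2,\qquad d_k=1\quad(k\ge c).$$

For $4\le k<c$,

$$\binom{c-1}{2}-\binom{k+2}{2}\;\le\; d_k\;\le\;\binom{c-1}{2}-\binom{k-4}{2}+1 .$$

For $c\ge3$ we have $\binom{c-1}2\le d_3\le\binom c2$, with equality on the left when $c$ is odd. Finally, for $2\le k<c$,

$$d_k\ge\binom{c-k+2}{2}\qquad\text{and}\qquad d_k>\sqrt{c-1}.$$

Appendix A proves the upper bounds, and Appendices B and C prove the lower bounds.

Thus the second example removes half of the parameters, and removing a further constant fraction takes tuples of size proportional to $c$. The number of parameters can stay bounded as $c$ grows only if eventually $k\ge c$.

The lower bounds rest on the following idea. Suppose one loss serves a whole family of matrices. Move $T$ within this family so that the noisy posteriors of $k-1$ examples stay fixed. On the remaining example, one prediction is then optimal for several noisy posteriors, so the Bayes risk has no curvature in some direction. At first this direction depends on the fixed examples. We show that if the family is too large, a single direction works throughout. Two instances that differ in that direction can then be given the same prediction at no cost, which contradicts consistency.

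**Theorem 2.** Among consistent pairwise corrections whose losses see the labels only through the similarity label $\mathbb 1[\bar y_1=\bar y_2]$, the least number of parameters is $(c-1)(c+2)/2$.

**Corollary 1.** If consistency is required only for distributions with equal clean class priors, a $k$-wise correction still needs at least $d_k-(c-1)$ parameters. In particular, a pairwise correction needs at least $\binom{c-1}2$.

Both are proved in Appendix D.

**Remark 1.** For balanced classes, the similarity transition matrix of Wu et al. (2021) consists of two continuous functions of $T$. For $c\ge4$, Corollary 1 shows that no redesign of the pairwise loss makes these two numbers sufficient on an open set. This does not rule out consistency on lower-dimensional families, such as symmetric noise, or good approximate behavior.

**Remark 2.** In a posterior-consistent method, scalars trained together with the network also count as parameters, provided their optimal values are a continuous function of $T$ alone. Freezing them at those values gives a correction in the sense of Definition 1.

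### 3.2 Learning with noisy tuple labels

All our losses have the same shape. Let $\mathcal W$ be a finite list of multilinear forms on $\mathbb R^c$, each with at most $k$ arguments. With the Backward-corrected labels $\hat y_j=e_{\bar y_j}T^{-1}$, put

$$\ell(f_1,\dots,f_k;\bar y_1,\dots,\bar y_k)=\sum_{w\in\mathcal W}\big(w(f_1,f_2,\dots)-w(\hat y_1,\hat y_2,\dots)\big)^2. \tag{1}$$

Computing $w(\hat y_1,\hat y_2,\dots)$ can require much less than all of $T$. We use four lists.

**(a) Class labels.** Take the $c$ coordinate functions. This is a pointwise loss.

**(b) Similarity labels.** Take $w(u,v)=uTT^\top v^\top$. The loss is $\big(f_1TT^\top f_2^\top-\mathbb 1[\bar y_1=\bar y_2]\big)^2$.

**(c) Order labels.** Let $\Omega_{ij}=\operatorname{sign}(j-i)$, for an arbitrary numbering of the classes, and take $w(u,v)=u\Omega v^\top$. The loss is

$$\big(f_1\Omega f_2^\top-\Theta_{\bar y_1\bar y_2}\big)^2,\qquad \Theta=T^{-1}\Omega\,T^{-\top}. \tag{2}$$

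**(d) Volume labels.** Let $1\le r\le c$ with $c-r$ even. Put $\psi_1(v)=v\mathbf 1$ and $\psi_i(v)=v_i$ for $i\ge2$. Take the alternating forms $\alpha$ and $\alpha\wedge\omega$, where

$$\alpha=\psi_1\wedge\dots\wedge\psi_r,\qquad \omega=\psi_{r+1}\wedge\psi_{r+2}+\dots+\psi_{c-1}\wedge\psi_c .$$

For $r<c$ this loss uses $r+2$ examples. For $r=c$ we keep only $\alpha$ and obtain the $c$-wise loss

$$\Big(\det(f_1,\dots,f_c)-\frac{\det(e_{\bar y_1},\dots,e_{\bar y_c})}{\det T}\Big)^2 .$$

**Theorem 3.** Each of (a)–(d) is both posterior-consistent and risk-consistent. Moreover, for every anchored distribution, $p$ minimizes $R_T$, and $R_T(f^{(j)})\to R_T(p)$ implies

$$\min_\Pi\mathbb E\|f^{(j)}(X)-p(X)\Pi\|_1\to0.$$

The numbers of parameters are, respectively,

$$c(c-1),\qquad\frac{(c-1)(c+2)}2,\qquad\binom c2,\qquad\binom{c-1}2-\binom{r-1}2+\mathbb 1[r>1].$$

In (d) with $1<r<c$, the set $\mathcal U$ is open and has full measure in $\mathbb T$. In all other cases $\mathcal U=\mathbb T$.

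See Appendix A for the proof.

### 3.3 Implementation

The optimal pairwise correction (2) uses an ordinary softmax network and forms its pairs inside each mini-batch.

> **Algorithm 1: Learning from order labels**
>
> **Stage 1.** Obtain an estimate $\hat\Theta$ of the antisymmetric table $\Theta$, for example from an estimate of $T$.
>
> **Stage 2.** Minimize the average of $\big(f(x_i)\Omega f(x_j)^\top-\hat\Theta_{\bar y_i\bar y_j}\big)^2$ over pairs $i<j$.
>
> **Output.** The classifier $x\mapsto\arg\max_i f_i(x)$.

Errors in the estimate of $T$ that leave $\Theta$ unchanged have no effect. Order labels also identify the names of the classes, as the next theorem shows, so no pretraining is needed for that purpose.

### 3.4 Generalization error

Let $\mathcal E(f)=R_T(f)-R_T(p)$ denote the excess risk.

**Theorem 4.** Use the loss (2), and assume $\Pr(p(X)=e_i)\ge a>0$ for all $i$. Then every $f$ satisfies

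$$\Pr\big(\arg\max_i f_i(X)\ne Y\big)-\text{Bayes error}\;\le\;\mathbb E\|f(X)-p(X)\|_1\;\le\;\frac{6c^{5/2}}a\sqrt{\mathcal E(f)},$$

where $Y$ is the clean label. Let $\hat f$ minimize the Stage 2 objective over a finite class $\mathcal F$, using all pairs of $M\ge2$ independent examples. Put $B=\max_{ij}|\Theta_{ij}|$ and $\rho=\max_{ij}|\hat\Theta_{ij}-\Theta_{ij}|$. With probability at least $1-\delta$,

$$\mathcal E(\hat f)\le\min_{f\in\mathcal F}\mathcal E(f)+4\rho+2(1+B)^2\sqrt{\frac{\log(2|\mathcal F|/\delta)}{2\lfloor M/2\rfloor}} .$$

Appendix E gives the proof.

## 4 Conclusion

Pairwise learning helps with label noise in an exact sense: under either notion of Definition 2, it halves what the loss must know. Similarity labels miss this optimum by $c-1$ parameters, and tuples of size $c$ need only $\det T$.

Our bounds leave a gap of at most $6k-8$ for $4\le k<c$, and of $c-1$ for triples when $c$ is even. They concern exact consistency, and they do not cover methods that get the decision right while meeting neither notion. It also remains open whether the smaller parameter sets can be estimated from fewer examples.

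## Appendix A. Proof of Theorem 3 and the upper bounds

Throughout the appendices, $V=\mathbb R^c$, $E=\{v\in V:v\mathbf 1=0\}$, and $n=\dim E=c-1$.

**Consistency.** We use two properties of the list $\mathcal W$, verified below.

- **(P1)** If a stochastic matrix $C$ satisfies $w(u_1C,u_2C,\dots)=w(u_1,u_2,\dots)$ identically for all $w\in\mathcal W$, then $|\det C|=1$.
- **(P2)** No nonzero $v\in E$ has $w(v,\cdot,\dots,\cdot)=0$ for all $w\in\mathcal W$.

Since $\mathbb E[\hat y_j\mid X_j]=p(X_j)$, independence and multilinearity give

$$R_T(f)-R_T(p)=\sum_w\mathbb E\big(w(f(X_1),\dots)-w(p(X_1),\dots)\big)^2. \tag{3}$$

So $p$ is a minimizer, and risk differences depend on $T$ only through the forms. The forms are fixed in (a), (c) and (d), and are determined by the parameters in (b).

Suppose (3) tends to zero along $f^{(j)}$. Let $\lambda$ be any weak limit point of the laws of $(f^{(j)}(X),p(X))$ on $\Delta\times\Delta$, and let $\Sigma$ be its support. By continuity, $w(f_1,f_2,\dots)=w(p_1,p_2,\dots)$ whenever all $(f_i,p_i)$ lie in $\Sigma$, with repetitions allowed.

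As $\Sigma$ is compact and the distribution is anchored, $\Sigma$ contains a point $(C_i,e_i)$ for each $i$. The stochastic matrix $C$ with rows $C_i$ preserves every $w$, so $|\det C|=1$. Hadamard's inequality gives $|\det C|\le\prod_i\|C_i\|_2\le1$. Hence the rows are distinct vertices, and $C$ is a permutation matrix.

For any $(f,p)\in\Sigma$, both $w(f,C_{i_2},\dots)$ and $w(pC,C_{i_2},\dots)$ equal $w(p,e_{i_2},\dots)$. The $C_i$ span $V$, so (P2) gives $f=pC$. Every limit point is therefore supported on the graph of a permutation, which proves the claimed convergence. Both notions of consistency follow, with argmax decoding.

**The four lists.** Case (a) is immediate, with $\theta(T)=T$.

(b) The matrix $G=TT^\top$ is invertible, which gives (P1) and (P2). Let $\theta$ be the traceless part of $G$, which has $\binom{c+1}2-1$ free entries. The matrix $G-J/c=T(I-J/c)T^\top$ has smallest eigenvalue zero. Hence $G=\theta-\lambda_{\min}(\theta-J/c)\,I$ is determined by $\theta$.

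(c) For $v\in E$ with partial sums $s_j=v_1+\dots+v_j$ and $s_0=0$, we have

$$(v\Omega)_j=s_{j-1}+s_j. \tag{4}$$

This gives (P2). If $v(\Omega+J)=0$, multiplication by $v^\top$ gives $v\mathbf 1=0$, and then $v=0$ by (4). Thus $\Omega+J$ is invertible. A stochastic $C$ that preserves $\Omega$ satisfies $C(\Omega+J)C^\top=\Omega+J$, which gives (P1). The parameters are the $\binom c2$ entries of $\Theta$ above the diagonal.

(d) Let $U=\bigcap_{i\le r}\ker\psi_i$. The form $\omega$ is nondegenerate on $U$, and

$$(\alpha\wedge\omega)(x_1,\dots,x_r,u,u')=\alpha(x_1,\dots,x_r)\,\omega(u,u')\qquad(u,u'\in U).$$

A vector that annihilates $\alpha$ lies in $U$, so this identity gives (P2). If $C$ preserves $\alpha$, it preserves the span of $\psi_1,\dots,\psi_r$. It then maps $U$ into $U$ and has determinant one on $V/U$. By the identity it also preserves $\omega$ on $U$, which gives (P1).

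To count parameters, let $\alpha'$ and $\omega'$ be the pullbacks of $\alpha$ and $\omega$ under $q\mapsto qT^{-1}$. This pullback fixes $\psi_1$. Let $\delta$ be the coefficient of $\psi_1\wedge\dots\wedge\psi_r$ in $\alpha'$. It is a rational function of $T$ and equals $1$ at $T=I$. Where $\delta\neq0$, row reduction gives

$$\alpha'=\delta\,\psi_1\wedge\bigwedge_{i=2}^r\Big(\psi_i+\sum_{j>r}a_{ij}\psi_j\Big),\qquad \alpha'\wedge\omega'=\alpha'\wedge\sum_{r<i<j}b_{ij}\,\psi_i\wedge\psi_j,$$

with coefficients continuous in $T$. These coefficients determine the loss. Their number is

$$1+(r-1)(c-r)+\binom{c-r}2=1+\binom{c-1}2-\binom{r-1}2 .$$

For $r=1$ we have $\delta=1$, so one parameter is saved. For $r=c$ we have $\delta=1/\det T$. This proves Theorem 3. ∎

The upper bounds of Theorem 1 follow because a loss may ignore some of its examples. Use (a) for $k=1$ and (c) for $k=2,3$. Use (d) with $r=1$ for $k=3$ and odd $c$, with $r=c$ for $k\ge c$, and with the $r\in\{k-3,k-2\}$ of the right parity for $4\le k<c$.

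## Appendix B. A rigidity theorem

Let $\mathfrak a=\{A\in\mathbb R^{c\times c}:A\mathbf 1=0\}$. It is the space of linear maps $V\to E$ and has dimension $cn$. We write $D_j$ for the derivative in the $j$-th argument along $E$.

Let $H$ be a smooth symmetric function on $\Delta^k$, and put $\Phi(\nu)=\int H\,d\nu^{\otimes k}$. Call $v\in E\setminus\{0\}$ *flat at* $m\in\Delta^\circ$ if

$$\Phi\big((1-\gamma)\mu+\gamma\delta_m\big)=\Phi\Big((1-\gamma)\mu+\frac\gamma2(\delta_{m+\varepsilon v}+\delta_{m-\varepsilon v})\Big)$$

for every finitely supported probability measure $\mu$ on $\Delta$ with mean $m$, every $\gamma\in(0,1)$, and every $\varepsilon$ with $m\pm\varepsilon v\in\Delta$.

**Theorem 5 (rigidity).** Let $2\le k\le c$. Let $\mathfrak g\subseteq\mathfrak a$ be a linear subspace of codimension $e$ such that, for $p\in(\Delta^\circ)^k$ and $A\in\mathfrak g$,

$$p_2A=\dots=p_kA=0\quad\Longrightarrow\quad D_1^2H(p)[p_1A,\cdot\,]=0. \tag{5}$$

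Suppose that at some $m\in\Delta^\circ$ no direction is flat. Then

1. $e\ge\binom{c-k+2}2$;
2. $e(e-1)\ge c-1$ if $k<c$;
3. $e\ge\binom{c-1}2-\binom{k+2}2$.

Below, *generic* means outside the zero set of a nonzero polynomial. We use a consequence of Cramer's rule. If the coefficients of a homogeneous linear system are polynomial in $b$, then finitely many solutions that are polynomial in $b$ span the solution space for generic $b$.

For $b=(b_1,\dots,b_s)\in V^s$ and $u\in V$, define

$$S(b,u)=\{uA:A\in\mathfrak g,\ b_1A=\dots=b_sA=0\}\subseteq E,$$

and let $o(s)$ be its generic dimension. The sequence $o(s)$ is nonincreasing. Evaluating $A$ on a generic basis, one vector at a time, gives

$$\dim\mathfrak g=\sum_{s=0}^{c-1}o(s). \tag{6}$$

**Lemma 1.** If $s\ge k-1$, no fixed $v\ne0$ lies in $S(b,u)$ for generic $(b,u)$.

*Proof.* The space $S(b,u)$ is unchanged when its arguments are rescaled by positive numbers. Such a $v$ would therefore lie in $S(b,u)$ on a dense subset of $(\Delta^\circ)^{s+1}$. Apply (5) with $p=(u,b_1,\dots,b_{k-1})$. By continuity, $D_1^2H[v,\cdot]$ vanishes everywhere. Then $H$ is affine along $v$ in each argument, so $v$ is flat at $m$. ∎

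### B.1 Proof of part 1

Lemma 1 gives $o(k-1)\le n-1$. We show that $o(s+1)<o(s)$ whenever $s\ge k-1$ and $o(s)>0$.

Suppose instead that $o(s+1)=o(s)$. Then, generically, appending a vector to $b$ does not change $S(b,u)$, and hence neither does replacing one vector of $b$. Replacing them all gives $S(b,u)=S(\tilde b,u)$ for generic $(b,\tilde b,u)$.

Now take $u,u'$ generic, and let $b^*$ have first vector $u'-u$ and generic remaining vectors. This is possible since $s\ge1$. By definition $S(b^*,u)=S(b^*,u')$, so generically

$$S(b,u)=S(b^*,u)=S(b^*,u')=S(\tilde b,u').$$

Thus $S$ is generically one fixed nonzero subspace, contrary to Lemma 1.

It follows that $n-o(s)\ge s-k+2$ for $k-1\le s\le c-1$. By (6), $e\ge1+2+\dots+(c-k+1)=\binom{c-k+2}2$. ∎

### B.2 Proof of part 2

We use a rank argument from the theory of locally linearly dependent operators (see Brešar and Šemrl, 1999). Identify the dual of $\mathfrak a$ with $V\otimes E^*$ through $(x\otimes\phi)(A)=\phi(xA)$. Let $\mathfrak n$ be the annihilator of $\mathfrak g$, so that $\dim\mathfrak n=e$. View its elements as linear maps $V^*\to E^*$.

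Take $s=c-2\ge k-1$ and generic $(b,u)$. These $c-1$ vectors are independent. The functional $\xi\ne0$ that vanishes on them is generic, so it maximizes the dimension of $\mathfrak n(\xi)=\{B(\xi):B\in\mathfrak n\}$.

Let $\phi\in E^*\setminus\{0\}$ vanish on $S(b,u)$. On $\mathfrak g$, the functional $A\mapsto\phi(uA)$ vanishes whenever all $b_iA$ do. Hence $\mathfrak n$ contains an element

$$B=u\otimes\phi-\sum_ib_i\otimes\phi_i .$$

It satisfies $B(\xi)=0$ and $\phi\in\operatorname{im}B$.

We claim that $\operatorname{im}B\subseteq\mathfrak n(\xi)$. Choose $B_i\in\mathfrak n$ so that the $B_i(\xi)$ form a basis of $\mathfrak n(\xi)$. If some $B(\xi')$ lay outside this space, then the vectors $B_i(\xi+\varepsilon\xi')$ together with $B(\xi+\varepsilon\xi')/\varepsilon=B(\xi')$ would be independent for small $\varepsilon\ne0$. This contradicts maximality. Since $B\neq0$ and $B(\xi)=0$, we obtain $\operatorname{rank}B\le\dim\mathfrak n(\xi)\le e-1$.

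As $(b,u,\phi)$ varies, at most $e$ of the resulting elements $B$ span all the others. So all the functionals $\phi$ lie in one space of dimension at most $e(e-1)$. If $e(e-1)<n$, they have a common zero $v\ne0$. This $v$ lies in every generic $S(b,u)$, contrary to Lemma 1. ∎

### B.3 A transport lemma

Let $O\subseteq E$ be open and convex, and let $F$ be a smooth symmetric function on $O^k$. For $b\in E^s$ write $P(b)=\operatorname{span}(b_1,\dots,b_s)$. Call a polynomial map $\kappa:E^s\to E$ *null* if

$$D_1F(x)[\kappa(b)]=0\qquad\text{for all }b\text{ and all }x\in(P(b)\cap O)^k .$$

Null maps are closed under sums, multiplication by polynomials, and permutation of the $b_i$. Freezing $b_s$ in a null map gives a null map on $E^{s-1}$. Let $K_s(b)$ be the space of values of null maps at $b$. For generic $b$ it is spanned by the values of finitely many fixed null maps.

**Lemma 2.** Let $k+2\le s\le n$, and suppose that $\dim K_s(b)>n-s$ for generic $b$. Then $D_1F[v^*]$ vanishes on all of $O^k$ for some fixed $v^*\ne0$.

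*Proof.* **Step 1.** We find $l\in\{s-1,s\}$ and null maps on $E^l$ of two kinds:

- maps $\kappa_1,\dots,\kappa_{n-l}$ whose values complete a generic $b$ to a basis of $E$;
- a map $v(b)=\sum_{j\le l}a_j(b)b_j$ with polynomial coefficients, not all zero.

For generic $b$, the space $K_s(b)\cap P(b)$ is nonzero. By Cramer's rule it is spanned by null maps of the second kind. If $K_s(b)+P(b)=E$ generically, we take $l=s$.

Otherwise the intersection generically has dimension at least two. Choose generically independent null maps $v_i(b)=\sum_ja_{ij}(b)b_j$ for $i=1,2$. After permuting the $b_j$, assume $a_{1s}\not\equiv0$. Write $b=(b',u)$.

For each fixed $u$, the map $b'\mapsto v_1(b',u)$ is null, and its value is congruent to $a_{1s}(b',u)u$ modulo $P(b')$. For generic $b'$, these values span $E/P(b')$ as $u$ varies. This gives maps of the first kind with $l=s-1$. The null map $a_{2s}v_1-a_{1s}v_2$ is not identically zero and has no $b_s$ term. Freezing $b_s$ at a suitable value gives a map of the second kind.

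In both cases $l\ge k+1$. After a permutation, assume $a_l\not\equiv0$.

**Step 2.** Fix a generic $\bar b\in E^l$ with $x=(\bar b_1,\dots,\bar b_k)\in O^k$. We show that

$$D_1F(x)[v(b)]=0\qquad\text{for all }b\text{ near }\bar b. \tag{7}$$

For $\tau\in[0,1]$ put

$$b_j^\tau=(1-\tau)\bar b_j+\tau b_j\quad(j<l),\qquad b_l^\tau=b_l+(1-\tau)\sum_{j<l}\frac{a_j(b)}{a_l(b)}(b_j-\bar b_j).$$

Then $b^1=b$ and $\sum_ja_j(b)b_j^\tau=v(b)$. So every space $P_\tau=P(b^\tau)$ contains $v(b)$. The space $P_0$ also contains $x_1,\dots,x_k$, because $k<l$.

Let $Q_\tau$ be the projection onto $P_\tau$ along the span of the $\kappa_i(b^\tau)$. Following Kato (1966, §II.4), define linear maps $\Gamma_\tau$ by $\dot\Gamma_\tau=\dot Q_\tau\Gamma_\tau$ and $\Gamma_0=I$. Here operators act on the left. Differentiating $Q^2=Q$ gives $\dot Q=\dot QQ+Q\dot Q$ and $Q\dot QQ=0$.

Let $y\in P_0$. The vector $z=(I-Q_\tau)\Gamma_\tau y$ solves $\dot z=-\dot Q_\tau z$ and starts at zero. Hence $\Gamma_\tau y\in P_\tau$. Its velocity $\dot Q_\tau\Gamma_\tau y$ lies in $\ker Q_\tau$, which is the span of the $\kappa_i(b^\tau)$. Also, $Q_\tau v(b)=v(b)$ for all $\tau$ gives $\dot Q_\tau v(b)=0$, so $\Gamma_\tau v(b)=v(b)$.

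As $b\to\bar b$, we have $\Gamma_\tau\to I$ uniformly in $\tau$. So for $b$ near $\bar b$ and $y\in P_0^k$ near $x$, the points $\Gamma_\tau y_j$ stay in $P_\tau\cap O$. Since the $\kappa_i$ are null and $F$ is symmetric, $F$ is constant along this motion:

$$F(y_1,\dots,y_k)=F(\Gamma_1y_1,\dots,\Gamma_1y_k).$$

Differentiate at $y=x$ in the first argument, along $v(b)\in P_0$. This gives

$$D_1F(x)[v(b)]=D_1F(\Gamma_1x_1,\dots,\Gamma_1x_k)[v(b)].$$

The right side is zero because $\Gamma_1x_j\in P(b)$ and $v$ is null. This proves (7).

**Step 3.** The left side of (7) is a polynomial in $b$, so it vanishes for all $b$. The tuples $x$ allowed in Step 2 are dense in $O^k$. Any nonzero value $v^*$ of $v$ therefore has the required property. ∎

### B.4 Proof of part 3

Put $O=\Delta^\circ-m$ and $h(x)=H(m+x_1,\dots,m+x_k)$. Define commuting operators that extract the linear part in one argument, and use them to remove these parts:

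$$(\Lambda_j\varphi)(x)=\frac{d}{d\tau}\varphi(x_1,\dots,\tau x_j,\dots,x_k)\Big|_{\tau=0},\qquad F=\prod_{j=1}^k(I-\Lambda_j)\,h .$$

The function $F$ is symmetric and smooth up to the boundary. The difference $F-h$ is a sum of terms, each linear in some argument. So $F$ and $h$ have the same integral against $\nu^{\otimes k}$ whenever $\nu$ has mean zero. If $D_1F[v^*]$ vanished identically for some $v^*\ne0$, then $F$ would be constant along $v^*$ in every argument, and $v^*$ would be flat at $m$. Lemma 2 therefore gives, generically,

$$\dim K_s(b)\le n-s\qquad(k+2\le s\le n). \tag{8}$$

Let $\mathfrak h=\{A\in\mathfrak g:mA=0\}$, so that $\dim\mathfrak g\le n+\dim\mathfrak h$. Suppose $A\in\mathfrak h$ vanishes on a subspace $P\subseteq E$, and let $v=uA$ with $u\in E$. We claim that $D_1F[v]=0$ on $(P\cap O)^k$.

For $x\in(P\cap O)^k$, apply (5) with $p_1=m+x_1+\varepsilon u$ and $p_j=m+x_j$ for $j\ge2$. Here $p_1A=\varepsilon v$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $D_1^2h(x)[v,\cdot]=0$. Integrating along the segment from $0$ to $x_1$ shows that

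$$D_1\big((I-\Lambda_1)h\big)(x)[v]=D_1h(x)[v]-D_1h(0,x_2,\dots,x_k)[v]=0$$

on $(P\cap O)^k$. For $j\ge2$, the operator $\Lambda_j$ commutes with $D_1$ and preserves vanishing on this set. This proves the claim.

By Cramer's rule, there are polynomial maps $A_i:E^s\to\mathfrak h$ such that $A_i(b)$ vanishes on $P(b)$, and such that for generic $b$ these span all elements of $\mathfrak h$ that vanish on $P(b)$. By the claim, $b\mapsto uA_i(b)$ is null for each $u\in E$. Hence, for generic $b$,

$$\{uA:A\in\mathfrak h,\ b_1A=\dots=b_sA=0\}\subseteq K_s(b).$$

An element of $\mathfrak h$ is determined by its restriction to $E$. Count as in (6), with a generic basis of $E$, and use (8):

$$\dim\mathfrak h\le n^2-\sum_{s=k+2}^{n-1}s .$$

Since $\dim\mathfrak a=n^2+n$, we conclude that $e\ge\sum_{s=k+2}^{n-1}s\ge\binom n2-\binom{k+2}2$. ∎

## Appendix C. Proof of the lower bounds in Theorem 1

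**Lemma 3.** If every fibre of $\theta$ lies in a countable union of smooth submanifolds of $\mathbb A$ of codimension at least $e$, then $d\ge e$.

*Proof.* Put $N=c(c-1)$. A continuous map from a closed $N$-ball to $\mathbb R^d$ has a fibre of topological dimension at least $N-d$. A countable union of compact sets of dimension at most $N-e$ has dimension at most $N-e$. These are Theorems VI 7 and III 2 of Hurewicz and Wallman (1941). Apply them to a closed ball in $\mathcal U$. ∎

Fix a fibre $\mathcal T$ and its loss $\ell$. Averaging $\ell$ over the orderings of its $k$ examples does not change the risk, so we assume it is symmetric. Define

$$L(z;q)=\sum_{y\in[c]^k}\ell(z;y)\prod_{j=1}^k(q_j)_{y_j},$$

which is multilinear in $q\in V^k$. For a tuple $p$, write $pT=(p_1T,\dots,p_kT)$. On a finite distribution, the risk is a homogeneous polynomial of degree $k$ in the masses of the instances. The product of the masses of $k$ distinct instances has coefficient $k!\,L(z;pT)$, where $z$ and $p$ list their outputs and posteriors.

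For $2\le k\le c$, let $e_*$ be the least positive integer satisfying the conclusions of Theorem 5. We show that $d\ge e_*$ in this range, that $d\ge c(c-1)$ for $k=1$, and that $d\ge1$ always. These give all the lower bounds of Theorem 1.

### C.1 Risk-consistent corrections

Fix $T_0\in\mathcal T$. Let $W$ be the span of the multilinear forms

$$p\mapsto L(z;pT_0)-L(z';pT_0),\qquad z,z'\in Z^k.$$

It is closed under permuting arguments. Let $\mathcal G$ be the group of invertible $g\in\mathbb A$ such that $w(pg)=w(p)$ for all $w\in W$ and all $p$. It is a closed matrix group, hence a submanifold, with Lie algebra $\mathfrak g\subseteq\mathfrak a$.

Take $k$ instances with arbitrary posteriors, together with $c$ anchors. Risk differences agree under $T_0$ and any $T\in\mathcal T$, for all positive masses. Comparing the coefficients described above gives $TT_0^{-1}\in\mathcal G$. Thus

$$\mathcal T\subseteq\mathcal GT_0. \tag{9}$$

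We also have

$$\text{no }v\in E\setminus\{0\}\text{ satisfies }w(v,\cdot,\dots,\cdot)=0\text{ for all }w\in W. \tag{10}$$

To see this, suppose $v$ does, and let $m$ be the uniform vector. Take $c$ anchors and one further instance, with posterior $m+\varepsilon v$ in one distribution and $m-\varepsilon v$ in another. The two distributions have the same risk differences, so one predictor is nearly optimal for both. Its labels on the anchors determine the permutation. Its label on the further instance must then index both a largest and a smallest coordinate of $v$. This is impossible for nonzero $v\in E$.

For $k=1$, (10) forces $pg=p$ for all $g\in\mathcal G$. So fibres are single points and $d\ge c(c-1)$.

If $d=0$, then $\mathcal G$ contains an open subset of $\mathbb A$ by (9). The polynomial identities $w(pg)=w(p)$ then hold for $g=J/c$. This matrix annihilates $E$, which contradicts (10).

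Now let $2\le k\le c$. Choose a basis $(w_i)$ of $W$ that is orthonormal for the standard inner product of tensors, and put $H=-\sum_iw_i^2$. Permutations of the arguments act orthogonally on $W$, so $H$ is symmetric. If $A\in\mathfrak g$ annihilates $p_2,\dots,p_k$, then differentiating the invariance gives $w_i(p_1A,p_2,\dots,p_k)=0$. This implies (5).

It remains to check that no $v$ is flat at the uniform vector $m$. Let $\mu$ be uniform on the vertices, and draw $u_1,\dots,u_k$ independently from $(\mu+\delta_m)/2$. Obtain $u'$ by adding $\pm\varepsilon v$, with independent fair signs, to each $u_j$ that equals $m$. Multilinearity gives $\mathbb E[w_i(u')\mid u]=w_i(u)$, so

$$\mathbb EH(u)-\mathbb EH(u')=\sum_i\mathbb E\big(w_i(u')-w_i(u)\big)^2 .$$

This is positive by (10), as one sees on the event that $u_1=m$ and the other $u_j$ are suitable vertices. Theorem 5 gives $\operatorname{codim}\mathfrak g\ge e_*$. By (9) and Lemma 3, $d\ge e_*$. ∎

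### C.2 Posterior-consistent corrections

Minimizers exist on finite distributions, by compactness.

**The case $k=1$.** Shrink $\mathcal U$ so that all the simplices $\Delta T$ contain a common nonempty open set $\mathcal Q\subset\Delta$. The risk separates over instances. So for $q\in\mathcal Q$ and $T\in\mathcal T$, every minimizer of $L(\cdot\,;q)$ is a permutation of $qT^{-1}$. If $T,T'\in\mathcal T$, each $q\in\mathcal Q$ therefore satisfies $qT'^{-1}=qT^{-1}\Pi$ for some $\Pi$. Finitely many proper subspaces cannot cover $\mathcal Q$, so $T'^{-1}=T^{-1}\Pi$ for some $\Pi$. Fibres are finite, and $d\ge c(c-1)$.

**Zero parameters are impossible.** Suppose one loss serves all of $\mathcal U$. Take $T\in\mathcal U$ and $C=(1-\delta)I+\delta J/c$, with $\delta>0$ so small that $T'=C^{-1}T\in\mathcal U$.

Under $T'$, consider instances $x_1,\dots,x_c$ of equal mass with posteriors $e_iC$, together with anchors of total mass $\varepsilon$. Along a sequence $\varepsilon\to0$, the same predictor $p\Pi$ is optimal. In the limit, $x_i\mapsto e_iC\Pi$ minimizes the risk for equally likely instances with noisy posteriors $e_iCT'=e_iT$. These are the noisy data of $c$ anchors under $T$, for which every minimizer takes values at vertices. This is a contradiction.

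**The case $2\le k\le c$.** Write $\partial_1L$ for the derivative in the first output. Call $T\in\mathbb T$ *stationary* if

$$\partial_1L(p;pT)=0\qquad\text{for all }p\in(\Delta^\circ)^k. \tag{11}$$

These are polynomial equations in $T$. For stationary $T$, let $\mathfrak g_T$ consist of the $A\in\mathfrak a$ such that all these equations have zero derivative at $T$ in the direction $AT$. Put $H_T(p)=L(p;pT)$. By (11),

$$D_1H_T(p)[v]=L(p;vT,p_2T,\dots,p_kT),$$

and therefore

$$D_1^2H_T(p)[v,\cdot\,]=\partial_1L(p;vT,p_2T,\dots,p_kT).$$

If $A$ annihilates $p_2,\dots,p_k$, the last expression with $v=p_1A$ is the derivative of (11) in the direction $AT$. So $H_T$ and $\mathfrak g_T$ satisfy (5).

Let $\mathcal S$ be the set of stationary $T$ with $\operatorname{codim}\mathfrak g_T\ge e_*$. At each $T\in\mathcal S$, some $e_*$ of the equations (11) have independent differentials. Near $T$, all stationary matrices therefore lie in a submanifold of codimension $e_*$. Countably many such submanifolds cover $\mathcal S$. By Lemma 3, the following lemma completes the proof.

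**Lemma 4.** For each $T\in\mathcal T$ there is a permutation matrix $\Pi$ with $\Pi^{-1}T\in\mathcal S$.

*Proof.* Suppose not. We build one distribution that defeats every $\Pi$.

Start with $c$ anchors. For each $\Pi$ such that $\Pi^{-1}T$ is not stationary, add $k$ new instances whose posteriors $p\in(\Delta^\circ)^k$ satisfy $\partial_1L(p\Pi;pT)\ne0$. Consider the gradient of the risk at the predictor $p\Pi$, with respect to the output on the first of these instances. It is a nonzero homogeneous polynomial in the masses, since one of its coefficients is $k!\,\partial_1L(p\Pi;pT)$. Choose positive masses for which all these gradients are nonzero. Let $m\in\Delta^\circ$ be the mean posterior.

For each remaining $\Pi$, the matrix $\Pi^{-1}T$ is stationary and $\operatorname{codim}\mathfrak g_{\Pi^{-1}T}<e_*$. By Theorem 5, $H_{\Pi^{-1}T}$ has a flat direction at $m\Pi$, which we write as $v_\Pi\Pi$. Add two instances of equal mass with posteriors $m\pm\varepsilon v_\Pi$, and renormalize. The mean is still $m$. If the new masses are small, the gradients above remain nonzero.

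By consistency, some $p\Pi$ minimizes the risk on this distribution. The gradient at an interior output must vanish, so $\Pi^{-1}T$ is stationary. Change the outputs on the two instances $m\pm\varepsilon v_\Pi$ to $m\Pi$. By multilinearity of $L$, the risks before and after this change are the two sides of the flatness identity for $H_{\Pi^{-1}T}$ at $m\Pi$. The changed predictor is therefore also a minimizer. It gives the same output to two different posteriors, so it is not a permutation of $p$. This contradicts consistency. ∎

## Appendix D. Proofs of Theorem 2 and Corollary 1

**Theorem 2.** The upper bound is Theorem 3(b). For the lower bound, a symmetric loss on similarity labels has

$$L(z;p_1T,p_2T)=a(z)+b(z)\,p_1TT^\top p_2^\top\qquad(p_1,p_2\in\Delta).$$

The function $b$ is not constant. Otherwise risk differences would not depend on the posteriors, and neither notion of consistency could hold.

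In the risk-consistent case, apply (9) to outputs $z,z'$ with $b(z)\ne b(z')$. This shows that $TT^\top$ is constant on each fibre.

In the posterior-consistent case, $b$ is smooth, symmetric and nonconstant, so $\partial_1b\ne0$ on an open set. Subtracting (11) for two stationary matrices $T,T'$ gives $p_1(TT^\top-T'T'^\top)p_2^\top=0$ on that set. Hence all stationary matrices have the same $TT^\top$. By Lemma 4, $TT^\top$ takes finitely many values on each fibre.

A level set of $TT^\top$ lies in $\{T_0g:\ gg^\top=I,\ g\mathbf 1=\mathbf 1\}$, which is a manifold of dimension $\binom{c-1}2$. Lemma 3 gives

$$d\ge c(c-1)-\binom{c-1}2=\frac{(c-1)(c+2)}2. \qquad∎$$

**Corollary 1.** Suppose a correction with $d$ parameters is consistent on balanced distributions. We turn it into a consistent correction with $d+c-1$ parameters.

For $u\in\Delta$ put $u^*=(\mathbf 1^\top-u)/(c-1)\in\Delta$. Given a finite anchored distribution, keep a fraction $1/c$ of the mass of each instance $x$. Give the rest to a new instance $x^*$ with posterior $p(x)^*$. The enlarged distribution is anchored and balanced.

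Add the vector $\sigma=\mathbf 1^\top T$ to the parameters. It has $c-1$ free entries. Let a predictor output a pair $(z,z')$ at $x$, standing for the old outputs at $x$ and $x^*$. Define the new loss as the sum of the $2^k$ values of $L$ obtained by giving each position $j$ either

- the output $z_j$ and the vector $e_{\bar y_j}/c$, or
- the output $z_j'$ and the vector $(\sigma-e_{\bar y_j})/c$.

The second vector has conditional mean $\frac{c-1}c\,p(X_j)^*T$. By multilinearity, the new risk equals the old risk on the enlarged distribution. Risk-consistency is inherited, with decoding from $z$.

For posterior-consistency, set $z'=z^*$. The new loss is then smooth on $\Delta^k$. Since $(p\Pi)^*=p^*\Pi$, every minimizer of the old risk already satisfies this constraint. So the new minimizers are again permutations of $p$. In both cases $d+c-1\ge d_k$. ∎

## Appendix E. Proof of Theorem 4

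Let $\varepsilon=\sqrt{\mathcal E(f)}$ and $C_i=\mathbb E[f(X)\mid p(X)=e_i]$. Restrict (3) to pairs of anchors and apply Jensen's inequality:

$$a^2\sum_{i<c}(1-C_i\Omega C_{i+1}^\top)^2\le\varepsilon^2.$$

Hence $\eta:=\sum_{i<c}(1-C_i\Omega C_{i+1}^\top)\le\sqrt c\,\varepsilon/a$.

Draw independent labels $Y_i\sim C_i$. Then $\Pr(Y_i<Y_{i+1})\ge C_i\Omega C_{i+1}^\top$. So $Y_1<\dots<Y_c$ has probability at least $1-\eta$. This event forces $Y_i=i$ for all $i$, and therefore $\|C_i-e_i\|_1\le2\eta$.

Restricting only the second example in (3) to anchors gives

$$a\sum_j\mathbb E\big(f(X)\Omega C_j^\top-p(X)\Omega e_j^\top\big)^2\le\varepsilon^2 .$$

The entries of $f(X)\Omega$ lie in $[-1,1]$, so

$$\mathbb E\|(f(X)-p(X))\Omega\|_1\le\sqrt{c/a}\,\varepsilon+2c\eta\le3c^{3/2}\varepsilon/a .$$

By (4), every partial sum of a vector $v\in E$ is at most $\|v\Omega\|_1$ in absolute value. Hence $\|v\|_1\le2c\|v\Omega\|_1$, which gives the bound on $\mathbb E\|f-p\|_1$. If $i$ maximizes $p_i(x)$ and $j$ maximizes $f_j(x)$, then $p_i(x)-p_j(x)\le\|f(x)-p(x)\|_1$. This gives the bound on the classification error.

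For the last claim, replace $\Theta$ by $\hat\Theta$ in the empirical objective. The objective changes by a term independent of $f$, plus a term of absolute value at most $2\rho$. So $\hat f$ minimizes the objective with the true table to within $4\rho$. That objective is a U-statistic of order two whose kernel lies in $[0,(1+B)^2]$. By Hoeffding (1963), it deviates from $R_T(f)$ by more than $t$ with probability at most

$$2\exp\big(-2\lfloor M/2\rfloor t^2/(1+B)^4\big).$$

A union bound over $\mathcal F$, applied to $\hat f$ and to the best member of $\mathcal F$, completes the proof. ∎
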